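# Limits of Latin Hypercube Sampling in Regression: A Dimension-Free Bound on the Asymptotic Gain for Generalized Linear Models With Uniform Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under regularity conditions, a $Z$-estimator has an asymptotic covariance matrix that is no larger under Latin Hypercube Sampling (LHS) than under independent sampling. We bound this gain for regression estimators with a square-integrable residual and a non-singular Jacobian. For a Generalized Linear Model whose predictor is linear in $d$ independent uniform inputs on $[0,1]$, the relative variance reductions along the principal directions sum to at most $17$, whatever $d$, the link and the simulation code. The sum can approach $4$. Once the $m$ largest reductions are discarded, the others sum to at most $3+O(m^{-1/2})$, and the constant $3$ is optimal. For models with an intercept, we also find the optimal constant for identically distributed inputs with a bounded density and finite variance. It is finite exactly when the inputs are bounded. Finally, for least squares on the $q$ polynomials of a Legendre basis of fixed total degree $p$ in uniform inputs, the largest possible relative reduction of the asymptotic excess risk is $(1+o(1))(p+1)^2/q$ as $d\to\infty$.

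## 1. Introduction

Latin Hypercube Sampling (LHS) [1] is a standard way of choosing the runs of a computer experiment. It stratifies all the inputs at once and is available for any sample size and any dimension. It is therefore often used to fit regression metamodels to codes with many inputs.

The theory of LHS was first developed for the sample mean. Stein [2] showed that LHS removes the additive part of the integrand from the asymptotic variance. Owen [3] proved a Central Limit Theorem and discussed its use in the analysis of computer experiments. Loh [4] treated vector-valued integrands with a finite third moment.

Hakimi [5] extended these results to smooth $Z$-estimators. He obtained the inequality $\Sigma^{LHS}\preceq\Sigma^{IID}$ between the asymptotic covariance matrices under LHS and under independent and identically distributed (*i.i.d.*) sampling, and applied it to Generalized Linear Models (GLM). This inequality does not give the size of the gain. LHS is known to be ineffective for integrands dominated by interactions [6], and it has been compared numerically with other designs for polynomial regression [7]. We know of no earlier lower bound on $\Sigma^{LHS}$ relative to $\Sigma^{IID}$ that holds for every code.

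This paper gives such a bound. Let $\gamma_1\ge\dots\ge\gamma_q$ be the eigenvalues of $I-(\Sigma^{IID})^{-1}\Sigma^{LHS}$, where $q$ is the number of parameters. For a general $Z$-estimator they can take any values in $[0,1]$. For a GLM that is linear in independent uniform inputs on $[0,1]$, under the moment and non-degeneracy hypothesis (H) of Section 3, we prove that

$$\sum_{i=1}^q\gamma_i\le17,\qquad\sum_{i>m}\gamma_i\le3+\frac{C}{\sqrt m}\quad(m\ge1),$$

with an absolute constant $C$. The average gain is thus $O(1/d)$, even for additive codes. The constant $3$ is optimal. The best constant in the first inequality lies between $4$ and $17$, and we do not determine it. All the covariance matrices are limits as the sample size grows with $d$ fixed.

The main difficulty is that the residual may concentrate on a small set, so that $\Sigma^{IID}$ can be arbitrarily ill-conditioned. We show that such a residual has little weight on its main effects and two-factor interactions. The argument uses a bound on marginal densities from [8], which extends [9, 10]. It also uses a weighted inequality close in spirit to those for "global" functions in [11].

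Section 2 recalls the facts needed on LHS, and Section 3 defines the estimators and their gains. Section 4 proves the bounds and gives the extremal examples. Section 5 treats GLM, polynomial chaos regression and the Poisson example of [5].

## 2. Notations and known properties of LHS

Let $X=(X_1,\dots,X_d)$ have *i.i.d.* components with a bounded density and finite variance. Let $\xi_j$ be $X_j$ standardized to mean $0$ and variance $1$, and $\xi=(\xi_1,\dots,\xi_d)$. We denote by $L$ a bound on the density of $\xi_1$, and set

$$M=\operatorname{ess\,sup}|\xi_1|\in[1,\infty],\qquad\kappa=\max(2,M^2).$$

*Uniform inputs* always means $X_j\sim U_{[0,1]}$. In that case $\xi_j=\sqrt3(2X_j-1)$, $L^2=1/12$ and $\kappa=M^2=3$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|$ for the $L^2$ norm of a function of $X$.

For uniform inputs, an LHS design of size $n$ has coordinates $x_j^{(i)}=(\pi_j(i)-u_j^{(i)})/n$. The $\pi_j$ are uniform permutations of $\{1,\dots,n\}$, the $u_j^{(i)}$ are uniform on $[0,1]$, and all are independent. For other input laws one applies the quantile function to each coordinate.

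Every $f\in L^2$ has an orthogonal Hoeffding decomposition $f=\sum_uf_u$ over the subsets $u$ of $\{1,\dots,d\}$ (see [12]). The term $f_u$ depends only on $X_u=(X_j)_{j\in u}$ and integrates to zero in each of these variables. We set

$$f_{\le D}=\sum_{|u|\le D}f_u,\qquad\mathcal Af=\sum_{j=1}^df_{\{j\}}.$$

Both maps are orthogonal projections. They act componentwise on vector-valued functions.

**Proposition 1 ([2, 4]).** *Let $g$ be vector-valued with $\mathbb E|g(X)|^2<\infty$. Under LHS,*

$$n\operatorname{Cov}\Big(\frac1n\sum_{i=1}^ng(x^{(i)})\Big)\longrightarrow\operatorname{Cov}(g(X))-\mathbb E\big[(\mathcal Ag)(\mathcal Ag)^T\big]\quad\text{as }n\to\infty.$$

**Proposition 2 ([8, Theorem 1.1]).** *If $v_1,\dots,v_k$ are orthonormal in $\mathbb R^d$ and $k<d$, then $(v_1^T\xi,\dots,v_k^T\xi)$ has a density bounded by $(2L^2)^{k/2}$.*

## 3. Definitions and properties of regression $Z$-estimators

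Let $Z$ be the output of the code. Given the design, the outputs $z^{(i)}$ are independent, and $z^{(i)}$ has the law of $Z$ given $X=x^{(i)}$. This includes deterministic codes.

Let $b:\mathbb R^d\to\mathbb R^q$ have linearly independent polynomial components. A *regression $Z$-estimator* is a zero $\hat\theta_n$ of

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\rho_\theta(x^{(i)},z^{(i)})\,b(x^{(i)}),$$

where $\rho_\theta$ is scalar. Least squares corresponds to $\rho_\theta(x,z)=z-\theta^Tb(x)$. For the target parameter $\theta_0$, we define the residual and its conditional mean by

$$\rho=\rho_{\theta_0}(X,Z),\qquad r(X)=\mathbb E[\rho\mid X].$$

**Hypothesis (H).**

1. $\mathbb E[\rho^2(1+|b(X)|^2)]<\infty$, and $\rho$ is not almost surely zero.
2. $\mathbb E[\rho\,b(X)]=0$.
3. The map $\theta\mapsto\mathbb E[\rho_\theta(X,Z)b(X)]$ has a non-singular Jacobian $A$ at $\theta_0$.

The model need not be correctly specified. Set

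$$B=\mathbb E[\rho^2bb^T],\qquad G=\mathbb E\big[\mathcal A(rb)\,\mathcal A(rb)^T\big].$$

Then $0\preceq G\preceq\mathbb E[r^2bb^T]\preceq B$. The matrix $B$ is positive definite because a non-zero polynomial vanishes only on a null set.

**Proposition 3.** *Under (H), $n\operatorname{Cov}(A^{-1}\Psi_n(\theta_0))$ converges, under i.i.d. sampling and LHS respectively, to*

$$\Sigma^{IID}=A^{-1}BA^{-T},\qquad\Sigma^{LHS}=A^{-1}(B-G)A^{-T}.\tag{1}$$

*Proof.* Given the design, $\Psi_n(\theta_0)$ has mean $n^{-1}\sum_i(rb)(x^{(i)})$. Each design point has the law of $X$, so the expected conditional covariance is $n^{-1}(B-\mathbb E[r^2bb^T])$ for both schemes. The law of total covariance, with Proposition 1 in the LHS case, gives (1). ∎

For a deterministic code, under smoothness, moment and consistency conditions, Theorem 3 of [5] gives

$$\hat\theta_n-\theta_0=-A^{-1}\Psi_n(\theta_0)+o_p(n^{-1/2}).$$

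With a third moment and $B-G$ non-singular, it also gives a normal limit with covariance $\Sigma^{LHS}$. Throughout, "asymptotic covariance" refers to the matrices (1), for which only (H) is needed.

We call *gains* the eigenvalues $\gamma_1\ge\dots\ge\gamma_q$ of $I-(\Sigma^{IID})^{-1}\Sigma^{LHS}$. This matrix is similar to $B^{-1}G$, so the gains lie in $[0,1]$ and do not depend on $A$. By the Courant–Fischer theorem, $\gamma_k\ge\varepsilon$ exactly when LHS removes at least a fraction $\varepsilon$ of the asymptotic variance on a $k$-dimensional space of linear combinations of the parameters.

We also regard $B$ and $G$ as quadratic forms on the span $V$ of the components of $b$:

$$B(f)=\mathbb E[\rho^2f^2],\qquad G(f)=\|\mathcal A(rf)\|^2.$$

The gains are the eigenvalues of the matrix of $G$ in any $B$-orthonormal basis of $V$.

Without the regression structure, the gains are arbitrary. Indeed, take uniform inputs, and let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The sample mean of the vector with components $P_i(x_1)\big(\sqrt{\gamma_i}+\sqrt{1-\gamma_i}\,P_1(x_2)\big)$, $1\le i\le q$, has gains $\gamma_1,\dots,\gamma_q$.

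## 4. Gains of regression $Z$-estimators under LHS

The upper bounds of this section concern two settings:

- **(a)** $b(x)=(1,x_1,\dots,x_d)^T$, with $M<\infty$;
- **(b)** $b(x)=(x_1,\dots,x_d)^T$, with uniform inputs, as in [5].

We first bound a trace of $G$ by the low-order part of $r$.

**Proposition 4.** *Under (H), in setting (a) or (b),*

$$\sum_{j=1}^d\|\mathcal A(r\xi_j)\|^2\le\kappa\,\|r_{\le2}\|^2.$$

*Proof.* The left side equals $\sum_{j,k}\operatorname{Var}\mathbb E[r\xi_j\mid X_k]$. For $k\ne j$,

$$\mathbb E[r\xi_j\mid X_k]=\mathbb E[r_{\{j\}}\xi_j]+\mathbb E[r_{\{j,k\}}\xi_j\mid X_k].$$

By the Cauchy–Schwarz inequality, its variance is at most $\|r_{\{j,k\}}\|^2$. These terms contribute at most $2\sum_{|u|=2}\|r_u\|^2$.

For $k=j$, we have $\mathbb E[r\xi_j\mid X_j]=\xi_j(r_\emptyset+r_{\{j\}})$. Its variance is at most

$$M^2\big(r_\emptyset^2+\|r_{\{j\}}\|^2\big)-(\mathbb E[r\xi_j])^2.$$

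In setting (a), (H) gives $r_\emptyset=0$. In setting (b), it gives $\mathbb E[rX_j]=0$, so $(\mathbb E[r\xi_j])^2=3r_\emptyset^2=M^2r_\emptyset^2$. In both cases the variance is at most $M^2\|r_{\{j\}}\|^2$. Summing gives the result. ∎

The next step compares the low-order part of $r$ with a weighted norm of $r$.

**Proposition 5.** *Let $D\ge1$, $t>0$ and $\delta\ge0$, and let $Q(X)>0$ almost surely. Suppose that $w=(t/Q-1)_+$ satisfies*

$$\mathbb E[w^2\mid X_s]\le\delta^2\quad\text{almost surely, for every }s\text{ with }|s|\le D.$$

*Then every $r\in L^2$ satisfies*

$$\|r_{\le D}\|^2\le\frac{1+c_D\delta}{t}\,\mathbb E[r^2Q],\tag{2}$$

*where $c_D\le3^D$ and $c_2=1+2\sqrt2+\sqrt6<6.3$.*

*Proof.* We first show that every $F=F_{\le D}$ in $L^2$ satisfies

$$\mathbb E[F^2w]\le c_D\,\delta\,\|F\|^2.\tag{3}$$

The projection $f\mapsto f_{\le D}$ preserves boundedness. By approximation and Fatou's lemma, we may therefore assume that all the $F_u$ are bounded. Write

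$$F^2=\sum_{|s|\le D}H_s,\qquad H_s=\sum_{u\cap u'=s}F_uF_{u'}.$$

Fix $s$. Let $\mathbb E_s$ be the conditional expectation given $X_s$, and let $a_u=\mathbb E_sF_u^2$.

If $u\cap u'=s$, the product $F_uF_{u'}$ depends only on $X_s$ and $X_{u\triangle u'}$. It integrates to zero in each variable of $u\triangle u'$, since that variable occurs in only one factor. Products with different symmetric differences are therefore orthogonal under $\mathbb E_s$. Conditional independence also gives $\mathbb E_s(F_uF_{u'})^2=a_ua_{u'}$.

Let $N_l$ be the largest number of ways to split a set into an ordered pair of parts, each of size at most $l$. Then $N_0=1$, $N_1=2$, $N_2=6$ and $N_l\le4^l$. At most $N_{D-|s|}$ terms of $H_s$ share a given symmetric difference, so

$$\mathbb E_sH_s^2\le N_{D-|s|}\Big(\sum_{u\supset s}a_u\Big)^2.$$

The conditional Cauchy–Schwarz inequality now yields

$$\mathbb E[H_sw]\le\delta\sqrt{N_{D-|s|}}\sum_{u\supset s}\|F_u\|^2.$$

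Summing over $s$ proves (3) with $c_D=\sum_{i=0}^D\binom Di\sqrt{N_{D-i}}$.

Now take $F=r_{\le D}$. Since $1/Q\le(1+w)/t$,

$$\|F\|^4=(\mathbb E[rF])^2\le\mathbb E[r^2Q]\,\mathbb E[F^2/Q]\le\mathbb E[r^2Q]\,\frac{1+c_D\delta}{t}\,\|F\|^2.$$

This proves (2). ∎

We apply this to the squared norm of a projection of $\xi$.

**Proposition 6.** *Assume $M<\infty$. Let $v_1,\dots,v_m$ be orthonormal in $\mathbb R^d$, let $Q=\sum_{i=1}^m(v_i^T\xi)^2$, and let $r\in L^2$.*

1. *For uniform inputs and $m=16$, we have $3\|r_{\le2}\|^2\le\mathbb E[r^2Q]$.*
2. *For $m\ge7$, we have $\|r_{\le2}\|^2\le m^{-1}(1+Cm^{-1/2})\,\mathbb E[r^2Q]$, where $C$ depends only on $L$ and $M$.*

*Proof.* Let $k=m-2$ and $|s|\le2$. The span of the $v_i$ contains a $k$-dimensional subspace whose vectors vanish at the coordinates in $s$. Let $Y\in\mathbb R^k$ be the projection of $\xi$ on this subspace, written in an orthonormal basis. Then $Y$ is independent of $X_s$ and $|Y|^2\le Q$. Hence

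$$\mathbb E\big[(t/Q-1)_+^2\mid X_s\big]\le\mathbb E\big(t/|Y|^2-1\big)_+^2.\tag{4}$$

*Assertion 1.* By Proposition 2 and polar coordinates, the right side of (4) is at most

$$\frac{(2\pi L^2t)^{k/2}}{\Gamma(k/2+1)}\int_0^1(y^{-2}-1)^2ky^{k-1}\,dy=\frac{(2\pi L^2t)^{k/2}}{\Gamma(k/2+1)}\cdot\frac{8}{(k-2)(k-4)}.$$

For $L^2=1/12$, $k=14$ and $t=4$, this equals $(2\pi/3)^7/75600<1/400$. Proposition 5 applies with $\delta=1/20$, and $(1+6.3/20)/4<1/3$.

*Assertion 2.* Take $t=k$ and $\eta=\min\{1/2,\,1/(16\pi eL^2)\}$. We have $|Y|^2=\xi^T\Pi\xi$ for an orthogonal projection $\Pi$ of rank $k$. Thus $\mathbb E|Y|^2=k$ and

$$\operatorname{Var}|Y|^2=(\mathbb E\xi_1^4-1)\sum_j\Pi_{jj}^2+2\sum_{j\ne l}\Pi_{jl}^2\le\kappa k.$$

The event $\{|Y|^2\ge\eta k\}$ therefore contributes at most $\kappa/(\eta^2k)$ to the right side of (4). By Proposition 2 and the bound $\Gamma(k/2+1)\ge(k/2e)^{k/2}$, its complement contributes at most

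$$k^2\,\mathbb E\big[|Y|^{-4};\,|Y|^2<\eta k\big]\le\frac{k}{\eta^2(k-4)}\cdot\frac{(2\pi L^2\eta k)^{k/2}}{\Gamma(k/2+1)}\le\frac{5\cdot2^{-k}}{\eta^2}.$$

Proposition 5 applies with $\delta^2=(\kappa+5)/(\eta^2k)$. Since $k=m-2$, the assertion follows. ∎

We can now prove the main result.

**Theorem 1.** *Assume (H), in setting (a) or (b).*

1. *For uniform inputs, $\gamma_1+\dots+\gamma_q\le17$.*
2. *For every $m\ge1$,*
$$\sum_{i>m}\gamma_i\le\kappa+\frac{C}{\sqrt m},$$
*where $C$ depends only on $L$ and $M$. For uniform inputs, $\kappa=3$ and $C$ is absolute.*

*Proof.* The centered elements of $V$ are the functions $v^T\xi$ with $v\in E$. Here $E=\mathbb R^d$ in setting (a), and $E=\{v:\sum_jv_j=0\}$ in setting (b). In both cases $N=\dim E=q-1$.

Choose a Euclidean orthonormal basis $v_1,\dots,v_N$ of $E$ that diagonalizes the form $v\mapsto B(v^T\xi)$. Put

$$\beta_i=B(v_i^T\xi),\qquad g_i=G(v_i^T\xi)\le\beta_i,$$

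and order the basis so that $0<\beta_1\le\dots\le\beta_N$. The trace of a positive semi-definite form can only decrease on a subspace, so Proposition 4 gives

$$\sum_{i=1}^Ng_i\le\kappa\|r_{\le2}\|^2.\tag{5}$$

For $m\le N$ and $Q=\sum_{i\le m}(v_i^T\xi)^2$, Jensen's inequality gives

$$\mathbb E[r^2Q]\le\mathbb E[\rho^2Q]=\beta_1+\dots+\beta_m.\tag{6}$$

The functions $f_i=v_i^T\xi/\sqrt{\beta_i}$ are $B$-orthonormal. Complete them with $f_0$ to a $B$-orthonormal basis of $V$. In this basis, the matrix of $G$ has eigenvalues $\gamma_1,\dots,\gamma_q$. Its diagonal entries are $G(f_0)\le1$ and the ratios $g_i/\beta_i$.

*Assertion 1.* We may assume $N\ge16$, since each gain is at most $1$. By (5), (6) and assertion 1 of Proposition 6,

$$\sum_{i=1}^Ng_i\le\beta_1+\dots+\beta_{16}.$$

For $i\le16$ we have $g_i/\beta_i\le1-(\beta_i-g_i)/\beta_{16}$. For $i>16$ we have $g_i/\beta_i\le g_i/\beta_{16}$. Therefore

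$$\sum_{i=1}^N\frac{g_i}{\beta_i}\le16+\frac1{\beta_{16}}\Big(\sum_{i=1}^Ng_i-\sum_{i=1}^{16}\beta_i\Big)\le16.\tag{7}$$

Adding $G(f_0)$ bounds the trace by $17$.

*Assertion 2.* Let $7\le m\le N$. By (5), (6) and assertion 2 of Proposition 6,

$$\sum_{i=1}^Ng_i\le\kappa(1+Cm^{-1/2})\beta_m.$$

The sum of the $q-m$ smallest eigenvalues of a symmetric matrix is at most the sum of any $q-m$ of its diagonal entries. Hence

$$\sum_{i>m}\gamma_i\le\sum_{i=m}^N\frac{g_i}{\beta_i}\le\frac1{\beta_m}\sum_{i=1}^Ng_i\le\kappa(1+Cm^{-1/2}).$$

For $m>N$ the sum is empty. The cases $m<7$ follow from $\gamma_i\le1$ after enlarging $C$. ∎

The choice of $b$ matters. With centered inputs and no intercept, that is $b=\xi$, the constant residual $\rho=1$ is allowed and all the gains equal $1$. Settings (a) and (b) exclude it.

The next result shows that additive polynomial codes attain the constant $3$.

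**Theorem 2.** *Consider least squares with uniform inputs, and let $\varepsilon\in(0,1)$. There are a number $a\in(3-\varepsilon,3)$ and, for every $d\ge2$, a deterministic additive polynomial code satisfying (H) with the following gains:*

- *in setting (a), $1$ once and $\dfrac{a}{a+d-1}$ with multiplicity $d$;*
- *in setting (b), $\dfrac{3d^2+a}{3d^2+a+d-1}$ once and $\dfrac a{a+d-1}$ with multiplicity $d-1$.*

*Consequently, in either setting with uniform inputs, taking suprema over all dimensions and all estimation problems satisfying (H),*

$$4\le\sup\sum_i\gamma_i\le17,\qquad3\le\sup\sum_{i>m}\gamma_i\le3+\frac C{\sqrt m},\qquad\lim_{k\to\infty}k\sup\gamma_k=3.$$

*Proof.* We begin with a calculation valid for any input law. Let $\varphi(\xi_1)$ be bounded, with

$$\mathbb E\varphi(\xi_1)=\mathbb E[\xi_1\varphi(\xi_1)]=0,\qquad\mathbb E\varphi(\xi_1)^2=1,\tag{8}$$

and put $a=\mathbb E[\xi_1^2\varphi(\xi_1)^2]$. Consider the code

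$$Z=r(X)=d^{-1/2}\sum_{j=1}^d\varphi(\xi_j).\tag{9}$$

It is orthogonal to all affine functions, so (H) holds with $\theta_0=0$ and $\rho=r$. We have

$$r\cdot v^T\xi=d^{-1/2}\sum_jv_j\xi_j\varphi(\xi_j)+d^{-1/2}\sum_{j\ne k}v_j\xi_j\varphi(\xi_k).$$

By (8), these $d^2$ terms are centered and pairwise orthogonal, and the first sum is the additive part. Thus

$$G(v^T\xi)=\frac ad|v|^2,\qquad B(v^T\xi)=\frac{a+d-1}{d}|v|^2.\tag{10}$$

For uniform inputs, choose $\varphi$ even, centered, normalized and supported where $\xi_1^2>3-\varepsilon$. Then (8) holds and $a>3-\varepsilon$. Approximating $\varphi$ in $L^2$ by even polynomials, then centering and normalizing, gives a polynomial with these two properties.

Since $r$ is additive, $G(1)=B(1)=1$. For both forms, the cross term between $1$ and $v^T\xi$ is $d^{-1}\mathbb E[\xi_1\varphi(\xi_1)^2]\sum_jv_j$, which is zero by symmetry. This gives the gains in setting (a). In setting (b), $V$ is spanned by $\sqrt3\,d+\sum_j\xi_j$ and by the $v^T\xi$ with $\sum_jv_j=0$. These two parts are orthogonal for both forms, and (10) gives the stated values.

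Letting $d\to\infty$ and then $\varepsilon\to0$ gives the lower bounds $4$ and $3$. Taking $d=k+1$ gives $\sup\gamma_k\ge3/(k+3)$. Conversely, Theorem 1 gives $(k-m)\gamma_k\le3+C/\sqrt m$, and we take $m=\lfloor\sqrt k\rfloor$. ∎

For a sample mean, one can always reduce to uniform inputs. For a predictor that is linear in the original inputs, their law changes the answer.

**Theorem 3.** *Let the inputs be i.i.d. with a bounded density and finite variance, and let $b(x)=(1,x_1,\dots,x_d)^T$. Let $\tau_m$ be the supremum of $\sum_{i>m}\gamma_i$ over all dimensions and all estimation problems satisfying (H).*

1. *If $M<\infty$, then $\kappa\le\tau_m\le\kappa+C/\sqrt m$. In particular, $\tau_m\to\max(2,M^2)$.*
2. *If $M=\infty$, then for every $d$ there are bounded deterministic codes for which least squares has $\gamma_d$ arbitrarily close to $1$. In particular, $\tau_m=\infty$ for every $m$.*

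*Proof.* The upper bound is in Theorem 1. Let $0<M'<M$. The law of $\xi_1$ has no atoms, so some bounded $\varphi$ satisfying (8) is supported on a bounded subset of $\{|\xi_1|>M'\}$. Then $a\ge M'^2$, and (10) gives $\gamma_d\ge a/(a+d-1)$. If $M=\infty$, letting $M'\to\infty$ proves assertion 2. If $M<\infty$, letting $d\to\infty$ and then $M'\to M$ gives $\tau_m\ge M^2$.

It remains to prove $\tau_m\ge2$ when $M<\infty$. For even $d$, take least squares and

$$Z=r(X)=\sqrt{2/d}\,(\xi_1\xi_2+\xi_3\xi_4+\dots+\xi_{d-1}\xi_d),$$

which is orthogonal to all affine functions. Let $j'$ be the index paired with $j$. Then $\mathcal A(r\xi_j)=\sqrt{2/d}\,\xi_{j'}$, so $G(v^T\xi)=2|v|^2/d$. Moreover,

$$\mathbb E[r^2\xi_j^2]=1+\frac2d(\mathbb E\xi_1^4-1),\qquad\mathbb E[r^2\xi_j\xi_{j'}]=\frac2d(\mathbb E\xi_1^3)^2,$$

and $\mathbb E[r^2\xi_j\xi_l]=0$ for $l\notin\{j,j'\}$. Hence $B(v^T\xi)\le(1+4M^2/d)|v|^2$ and $\gamma_d\ge2/(d+4M^2)$. We conclude by letting $d\to\infty$ in $\tau_m\ge(d-m)\gamma_d$. ∎

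## 5. Application: parameter estimation for regression metamodels

### 5.1 Generalized Linear Models

In a GLM [13], the log-likelihood of an observation depends on $\theta$ only through $\theta^Tb(x)$. Its gradient is therefore a scalar multiple of $b(x)$, and the likelihood equations define a regression $Z$-estimator. The same holds for quasi-likelihood and for robust regression with a fixed scale.

**Corollary 1.** *Consider a GLM whose predictor is linear in uniform inputs, with or without an intercept, and assume (H). Let $W\ne0$ be positive semi-definite, and let $q_W=\operatorname{tr}(W\Sigma^{IID})/\lambda_{\max}(W\Sigma^{IID})$. Then*

$$\operatorname{tr}(W\Sigma^{LHS})\ge\Big(1-\frac{17}{q_W}\Big)\operatorname{tr}(W\Sigma^{IID}).$$

*Proof.* Put $S=(\Sigma^{IID})^{1/2}$ and $\Delta=\Sigma^{IID}-\Sigma^{LHS}\succeq0$. Then

$$\operatorname{tr}(W\Delta)=\operatorname{tr}\big(SWS\cdot S^{-1}\Delta S^{-1}\big)\le\lambda_{\max}(SWS)\sum_i\gamma_i,$$

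and Theorem 1 applies. ∎

For the standardized loss $W=(\Sigma^{IID})^{-1}$, we have $q_W=q$.

For least squares with uniform inputs and an intercept, the relative variance reductions of the $d$ individual slopes sum to at most $16$. Indeed, these reductions are $G(\xi_j)/B(\xi_j)$, and the proof of (7) works for any orthonormal basis ordered by increasing $\beta_i$.

The examples of Theorem 2 are not specific to least squares. Take a canonical link $h$ whose inverse is $C^1$ on $\mathbb R$ with a positive derivative, so that $\rho_\theta=z-h^{-1}(\theta^Tb)$ up to a constant factor. Given any $\theta_0$, consider the code $Z=h^{-1}(\theta_0^Tb(X))+cr(X)$, with $r$ as in (9). For small $c>0$, it takes values in the range of $h^{-1}$. Its Jacobian is negative definite and its residual is $cr$, so its gains are those of Theorem 2.

### 5.2 Polynomial chaos regression

Let the inputs be uniform and let $p\ge1$. For a multi-index $\alpha$, put $|\alpha|=\sum_j\alpha_j$ and $P_\alpha(x)=\prod_jP_{\alpha_j}(x_j)$. We consider least squares with $b=(P_\alpha)_{|\alpha|\le p}$, so that $q=\binom{d+p}{p}$ and $A=-I$. Hypothesis (H) then holds whenever $\mathbb EZ^2<\infty$ and the residual is non-zero.

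The excess prediction risk of a parameter $\theta$ is $|\theta-\theta_0|^2$. We therefore measure the asymptotic excess risk by $\operatorname{tr}\Sigma^{IID}=\operatorname{tr}B$ and $\operatorname{tr}\Sigma^{LHS}=\operatorname{tr}B-\operatorname{tr}G$.

**Theorem 4.** *In this setting, the following statements hold.*

1. *For every $d$, $\operatorname{tr}\Sigma^{IID}-\operatorname{tr}\Sigma^{LHS}\le(p+1)^2\|r\|^2$, and the constant is optimal.*
2. *For fixed $p$ and $d\to\infty$,*
$$\sup\Big(1-\frac{\operatorname{tr}\Sigma^{LHS}}{\operatorname{tr}\Sigma^{IID}}\Big)=\frac{(p+1)^2}{q}\big(1+O(d^{-1/2})\big),$$
*where the supremum is over all square-integrable outputs with a non-zero residual.*

*Proof.* **The trace of $G$.** Recall that $P_l^2\le2l+1$ on $[0,1]$, with equality at the endpoints. Hence $K_l=P_0^2+\dots+P_l^2\le(l+1)^2$, again with equality at the endpoints. By (H), we can write $r=\sum_{|\nu|>p}\hat r_\nu P_\nu$.

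Let $\mathbf e_j$ be the $j$th unit multi-index. For $\beta_j=0$ and $|\beta|\le p$, set

$$R_{j,\beta}=\mathbb E[rP_\beta\mid X_j]=\sum_{l\ge0}\hat r_{\beta+l\mathbf e_j}P_l(X_j).$$

If $\alpha=\beta+l\mathbf e_j$ and $|\alpha|\le p$, then $\mathbb E[rP_\alpha\mid X_j]=P_l(X_j)R_{j,\beta}$, and this variable is centered. Therefore

$$\operatorname{tr}G=\sum_{j,\beta}\mathbb E\big[K_{p-|\beta|}(X_j)R_{j,\beta}^2\big]\le\sum_{|\nu|>p}\hat r_\nu^2\sum_j\big(p+1-|\nu|+\nu_j\big)_+^2.$$

Fix $\nu$ and put $k=|\nu|-p-1\ge0$. The inner sum is $\sum_j(\nu_j-k)_+^2$. If it is non-zero, then $\nu_{j_0}>k$ for some $j_0$. In that case $\sum_j(\nu_j-k)_+\le|\nu|-k=p+1$. Also $|\nu|-\nu_{j_0}\le p$, so $\nu$ has at most $p+1$ non-zero entries. Thus

$$\operatorname{tr}G\le(p+1)^2\|r_{\le p+1}\|^2,\tag{11}$$

which implies the inequality in assertion 1.

**The trace of $B$.** We apply Proposition 5 with $D=p+1$, $Q=|b|^2$ and $t=q$. Given $|s|\le p+1$, choose a set $J$ of $d'=d-p-1$ indices disjoint from $s$. Then

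$$Q\ge1+S,\qquad S=\sum_{u\subset J,\ |u|=p}\ \prod_{j\in u}\xi_j^2,$$

and $S$ is independent of $X_s$. The variable $S/\binom{d'}p$ is a U-statistic with a bounded kernel and mean $1$, so its variance is $O(1/d)$. Since $\binom{d'}p/q=1+O(1/d)$, we get $\mathbb E(S/q-1)^2=O(1/d)$.

Each event $\{\xi_j^2\ge3/4\}$ has probability $1/2$. By Hoeffding's inequality, at least $d'/4$ of those with $j\in J$ occur, except with probability at most $e^{-d'/8}$. When they do and $d$ is large,

$$S\ge\binom{\lceil d'/4\rceil}{p}\Big(\frac34\Big)^p\ge\eta_pq$$

for a constant $\eta_p>0$. It follows that

$$\mathbb E\big[(q/Q-1)_+^2\mid X_s\big]\le\eta_p^{-2}\,\mathbb E(S/q-1)^2+q^2e^{-d'/8}=O(1/d).$$

Since $\mathbb E[r^2Q]\le\operatorname{tr}B$, Proposition 5 gives $\|r_{\le p+1}\|^2\le(1+O(d^{-1/2}))\operatorname{tr}B/q$, uniformly in the output. Together with (11), this proves the upper bound in assertion 2.

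**Optimality.** Let $\varepsilon>0$. Choose a bounded $\varphi$ on $[0,1]$, of norm $1$ and orthogonal to $P_0,\dots,P_p$, supported where $K_p>(p+1)^2-\varepsilon$. Let $Z=r=d^{-1/2}\sum_j\varphi(X_j)$. This function has norm $1$ and is orthogonal to $b$. Keeping only the terms $\beta=0$ in the formula for $\operatorname{tr}G$ gives

$$\operatorname{tr}G\ge\mathbb E[K_p(X_1)\varphi(X_1)^2]\ge(p+1)^2-\varepsilon.$$

This completes assertion 1. Next, for $|\alpha|\le p$,

$$\mathbb E[r^2P_\alpha^2]=\frac1d\sum_j\mathbb E[\varphi^2P_{\alpha_j}^2]+\frac1d\sum_{j\ne l}\mathbb E[\varphi P_{\alpha_j}^2]\,\mathbb E[\varphi P_{\alpha_l}^2].$$

An index with $\alpha_j=0$ contributes $1$ to the first sum and nothing to the second. There are at most $p$ other indices, and each expectation on the right is at most $2p+1$ in absolute value. Hence $\operatorname{tr}B\le q\big(1+p^2(2p+1)^2/d\big)$. Letting $\varepsilon\to0$ gives the lower bound in assertion 2. ∎

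### 5.3 Numerical example: the Poisson regression of [5]

If the conditional mean of a GLM is correctly specified, then $r=0$ and $G=0$. By Proposition 3, all the gains vanish. This elementary case covers the example in the revised version of [5]. There, the nine inputs are uniform, $Z$ given $X$ is Poisson with mean $\exp(\theta_0^TX)$, and

$$\theta_0=(7,-\sqrt2,\tfrac12,-\tfrac13,\sqrt5,-7,\sqrt2,-\tfrac12,-\sqrt5)^T.$$

Both matrices in (1) equal the inverse of the Fisher information

$$\mathbb E\big[e^{\theta_0^TX}XX^T\big]=\Lambda\big(\operatorname{diag}(\sigma_j^2)+\mu\mu^T\big),$$

where

$$\Lambda=\prod_j\frac{e^{\theta_{0,j}}-1}{\theta_{0,j}},\qquad\mu_j=\frac1{1-e^{-\theta_{0,j}}}-\frac1{\theta_{0,j}},\qquad\sigma_j^2=\frac1{\theta_{0,j}^2}-\frac1{2\cosh\theta_{0,j}-2}.$$

The table compares the diagonal of this inverse with the asymptotic LHS variances that [5] evaluates by Monte Carlo integration.

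| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| *i.i.d.*, closed form | 0.6169 | 0.3758 | 0.3364 | 0.3389 | 0.3966 | 1.4795 | 0.3575 | 0.3420 | 0.4328 |
| LHS, from [5] | 0.6195 | 0.3763 | 0.3388 | 0.3395 | 0.3963 | 1.4805 | 0.3575 | 0.3423 | 0.4328 |

The rows agree to within $0.003$. The advantage of LHS reported in [5] for $40\le n\le100$ is therefore not explained by the asymptotic covariance.

## 6. Conclusion and prospects

For a GLM that is linear in uniform inputs and satisfies (H), the inequality $\Sigma^{LHS}\preceq\Sigma^{IID}$ is close to an equality in most directions. At most $17/\varepsilon$ gains exceed $\varepsilon$, and the largest possible value of the $k$th gain is asymptotic to $3/k$. For least squares with a polynomial predictor of fixed degree $p$, the corresponding sharp constant for the excess risk is $(p+1)^2$.

Two questions remain open. The first is whether $17$ can be replaced by $4$, the limit of the examples of Theorem 2. The second is whether the sum of the gains is bounded independently of $d$ for polynomial predictors of degree $p\ge2$. Our proof does not extend directly, because a sum of squares of many orthonormal polynomials can vanish on a hyperplane.

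The examples also point to a remedy. With an additive residual and an affine predictor, the estimating function contains only main effects and two-factor interactions. These are the terms filtered out by designs based on orthogonal arrays of strength two [14, 15], which can therefore give a large gain where LHS cannot.
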